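\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Diagonal updates of M-matrices from scalar shifts, and Newton-like iteration without Jacobian factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jacobians of the eigen-problem $Ax+F(x)=\lambda x$, with $F$ acting componentwise, differ from $A$ only on the diagonal. We show that for M-matrices, nonnegative diagonal updates reduce to scalar shifts. Let $A$ be an $n\times n$ Stieltjes matrix with condition number at most $\kappa$, and let $D\ge0$ be diagonal. Then $(A+D)x=b$ can be solved to relative energy error $\eps$ with $O(\log\kappa\,\log(1/\eps))$ products with $A$, solves with fixed matrices $A+\sigma I$, and entrywise vector operations, after a setup of $O(\log^2\kappa\,\log(n\kappa))$ such operations. Neither bound depends on $D$. The rate is optimal among methods of this type whose coefficients are independent of $b$ and respect the permutation symmetries of the data. For general positive definite matrices, those methods need order $\sqrt\kappa$ operations per digit. For nonsymmetric M-matrices we prove a polylogarithmic bound. For fixed $\lambda$ and smooth, increasing $F$ with positive second derivatives, this gives a globally monotone Newton-like iteration for the positive solution that uses only $O(\log\kappa)$ factorizations, all determined by $A$ alone.

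\vspace{2mm}\noindent\textbf{Keywords}: nonlinear eigen-problem, Stieltjes matrix, Newton-like method, diagonal update, shifted linear system, preconditioning
\end{abstract}

\section{Introduction}
The following conventions hold throughout. Inequalities between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. Products $\odot$, quotients, minima and scalar functions of vectors are taken entry by entry. We put $e=(1,\dots,1)^T$ and $\|u\|_B^2=u^TBu$. A Z-matrix has nonpositive off-diagonal entries. It is a nonsingular M-matrix if it has a nonnegative inverse, and a Stieltjes matrix if it is symmetric positive definite. Arithmetic is exact, $0<\eps\le1/2$, and the constants in $O(\cdot)$ are absolute.

Our starting point is the problem
\begin{equation}\label{eq0}
Ax+F(x)=\lambda x,\qquad F(x)=(f_1(x_1),\dots,f_n(x_n))^T,
\end{equation}
where $\lambda$ is given and a positive $x$ is sought. The main example is the discrete Gross--Pitaevskii equation. There $A$ is a discrete negative Laplacian and $f_i(t)=v_it+k_it^3$, with a potential $v_i\ge0$ and $k_i>0$.

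For irreducible Stieltjes $A$ and suitable superlinear $f_i$, the existence and uniqueness of a positive solution are settled in \cite{choi1}, and monotone convergence of Newton's method is proved in \cite{choi2}. Guo \cite{guo} shows that monotone convergence persists when each Jacobian is reused for several steps. He counts Jacobian evaluations as a measure of cost, and asks how often the Jacobian should be renewed. Behind this is a question of linear algebra: once $A$ can be inverted cheaply, does a change of its diagonal ever require a new factorization?

That question has a long history. The method of Concus and Golub \cite{cg} preconditions $A+D$ by one matrix $A+\sigma I$, at a rate that depends on the spread of $D$. The Peaceman--Rachford iteration for the splitting $A+D$ needs $O(\sqrt\kappa)$ steps per digit for any $D\ge0$, where $\kappa$ is the condition number of $A$. With a cycle of shifts it needs only $O(\log\kappa)$ steps, but the classical proof requires $A$ and $D$ to commute \cite[Chapter 7]{varga}. Updates of incomplete factorizations are studied in \cite{bb,bddm}. The construction closest to ours is that of Ng and Pan \cite{np} for Toeplitz-plus-diagonal matrices. It combines shifted circulant inverses, with weights interpolated from the entries of $D$. Recently, Liu and Zhang \cite{lz} preconditioned Schr\"odinger operators by their separable part. Li, Zheng and Zhang \cite{lzz} proved global convergence, for the normalized Gross--Pitaevskii problem, of a method that inverts only a shifted Laplacian. Its guaranteed step size shrinks with the mesh width. Nearly linear time solvers for sparse M-matrices \cite{st,ajss} are of a different kind: they work on the entries of the matrix, and do not use a given solver for $A$.

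Call a product with $A$, or a solve with one of $O(\log\kappa)$ fixed scalar shifts of $A$, a \emph{call}. We prove the following.
\begin{itemize}
\item[(i)] For every Stieltjes $A$ and every diagonal $D\ge0$, systems in $A+D$ cost $O(\log\kappa)$ calls per digit, after a setup of $O(\log^2\kappa\,\log(n\kappa))$ calls (Theorem \ref{thmS}). Thus the rate of the commutative theory is attainable with no commutativity, sparsity or smoothness assumption.
\item[(ii)] For every nonsingular M-matrix, a number of calls polylogarithmic in $n$, $1/\eps$ and $\|A+D\|_\infty\|A^{-1}\|_\infty$ suffices (Theorem \ref{thmM}).
\item[(iii)] Under convexity assumptions that include those of \cite{guo}, problem \eqref{eq0} is solved by a globally monotone iteration that never factors a Jacobian (Theorem \ref{thmN}). Its cost has additional factors that measure the nonlinearity and the conditioning of the solution.
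\item[(iv)] Among methods whose coefficients are independent of the right-hand side and respect the symmetries of $(A,D)$, the rate in (i) is optimal. Without the sign condition on $A$, these methods need order $\sqrt\kappa$ calls per digit (Theorem \ref{thmL}).
\end{itemize}
We know of no earlier bound of type (i) or (ii) for a method that uses only calls and entrywise operations.

Several tools are borrowed. Our weights are built from shifted versions of the landscape function of Filoche and Mayboroda \cite{fm,fmt}. We compute them by successively halving the shift, as is done for diagonal scalings in \cite{ajss}. We also use the IMS localization formula \cite{cfks}, the construction of Hardy inequalities from two supersolutions \cite{dfp}, and the standard argument for additive subspace correction \cite{xu}.

Section 2 describes the methods and Section 3 analyzes them. Section 4 contains the lower bounds, and Section 5 states what remains open.

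\section{Newton-like methods}
Let $\G(x)=Ax+F(x)-\lambda x$ and $D^{(x)}=\diag(f_i'(x_i))$, so that the Jacobian is $\G'_x=A+D^{(x)}-\lambda I$.

\medskip\noindent\textbf{The Outer Iteration.}
Choose $x_0>0$ with $\G(x_0)\ge0$ and tolerances $\eta_k>0$. For $k=0,1,\dots$, find $\hat x_k$ and $x_{k+1}$ with
\begin{equation}\label{outer}
0\le\G(x_k)+\G'_{x_k}(\hat x_k-x_k)\le\eta_ke,\qquad x_{k+1}=\min(x_k,\hat x_k).
\end{equation}

The first condition says that $\hat x_k$ solves
\begin{equation}\label{step}
\G'_{x_k}\hat x=D^{(x_k)}x_k-F(x_k)+\tfrac12\eta_ke
\end{equation}
with a residual of maximum norm at most $\eta_k/2$. We solve \eqref{step} iteratively, using an approximate inverse of $A+D^{(x_k)}$. The main task is therefore to approximate the inverse of
\[
B=A+D,\qquad D\ge0\ \text{diagonal}.
\]
We work in two settings.
\begin{itemize}
\item[(S)] $A$ is a Stieltjes matrix with spectrum in a known interval $[\mu,\kappa\mu]$, where $\mu>0$ and $\kappa\ge2$.
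\item[(M)] $A$ is a nonsingular M-matrix, $\mu=1/\|A^{-1}\|_\infty$ and $\kappa=2\|A\|_\infty\|A^{-1}\|_\infty$.
\end{itemize}
A Stieltjes matrix satisfies (S) with the parameters of (M). In both settings put
\[
L=\lceil\log_2\kappa\rceil,\qquad\sigma_j=2^j\mu,\qquad z=A^{-1}e>0.
\]
A call is a product with $A$, or a solve with one of $A,A+\sigma_0I,\dots,A+\sigma_LI$. All other work consists of entrywise operations and inner products, and amounts to $O(n)$ per call.

A \emph{landscape vector of level $j$} for $B$ is any $y_j$ with
\begin{equation}\label{land}
\sigma_jz\le(B+\sigma_jI)y_j\le3\sigma_jz.
\end{equation}
We write $h_j=y_j/z$. Up to a factor $3$, the entry $h_j(i)$ is the probability that the Markov chain with generator $-\diag(z)^{-1}B\diag(z)$, started at $i$, survives an exponential time of rate $\sigma_j$. The idea is to use the shift $\sigma_j$ where this probability changes from small to large.

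\medskip\noindent\textbf{The Preconditioner in Setting (S).}
The input is an index $j_0\in\{0,\dots,L+1\}$ and landscape vectors of levels $j_0,\dots,L$. The final preconditioner has $j_0=0$. Other values are used during the setup.
\begin{enumerate}
\item For $j_0\le j\le L$, let $2^{\nu_j}$ be the largest power of $2$ dividing $j+1$, and put
\begin{gather*}
\ell_j=5+\nu_j/2,\qquad\delta_j=\tfrac12\exp(-\ell_j),\qquad m_j=\lceil\exp(\nu_j/2)\rceil,\\
\theta_j=\frac\pi2\min\Big\{1,\max\Big\{0,\frac{-\log(2h_j)}{\ell_j}\Big\}\Big\}.
\end{gather*}
\item Give the index interval $[j_0,L+1]$ the weight vector $e$. If $[a,b]$ has weight $\chi$ and $a<b$, take the unique $j\in[a,b-1]$ with the largest $\nu_j$. Give $[a,j]$ the weight $\chi\odot\cos\theta_j$, and give $[j+1,b]$ the weight $\chi\odot\sin\theta_j$. Continue down to singletons. Let $\chi_j$ be the weight of $\{j\}$, and $X_j=\diag(\chi_j)$.
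\item For $j\le L$ put $\Psi_j=\diag(\min(e,h_j/\delta_j))$, $\omega_j=1+3/\delta_j$, and
\[
S_j=\omega_j^{-1}\Psi_j(A+\sigma_jI)^{-1}\Psi_j,\qquad P_j=\sum_{s=0}^{m_j-1}(I-S_jB)^sS_j.
\]
Put $P_{L+1}=(D+\sigma_LI)^{-1}$.
\item The preconditioner is
\begin{equation}\label{P}
P=\sum_{j=j_0}^{L+1}X_jP_jX_j.
\end{equation}
\end{enumerate}
Applying $P_j$ means taking $m_j$ Richardson steps with the same shifted matrix. At most $(L+1)2^{-\nu}$ indices have $\nu_j=\nu$. Hence
\begin{equation}\label{count}
\sum_jm_j\le(L+1)\Big(1+\sum_{\nu\ge0}2^{-\nu}\exp(\nu/2)\Big)<7(L+1).
\end{equation}

\section{Convergence Analysis}
We begin with standard facts, for which see \cite{varga}.

\begin{lemma}\label{basic}
A Z-matrix $M$ is a nonsingular M-matrix if $Mv>0$ for some $v>0$. For a nonsingular M-matrix, $(M^{-1}e)_i\ge1/m_{ii}$, and $0\le(M+V)^{-1}\le M^{-1}$ for every diagonal $V\ge0$.
\end{lemma}

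\begin{lemma}\label{ground}
Let $M$ be a Z-matrix with off-diagonal entries $-w_{ik}$.
\begin{itemize}
\item[(a)] If $y_i\le y_i'$, then $(M\min(y,y'))_i\ge(My)_i$.
\item[(b)] If $M$ is symmetric and $y>0$, then for all $g$,
\begin{equation}\label{gs}
(y\odot g)^TM(y\odot g)=\sum_{i<k}w_{ik}y_iy_k(g_i-g_k)^2+\sum_iy_i(My)_ig_i^2.
\end{equation}
In particular, $M\succeq\diag(My/y)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $w_{ik}\ge0$. For (b), expand the squares.
\end{proof}

From now on $w_{ik}=-a_{ik}$ for $i\ne k$. The next lemma holds in both settings. It uses only $z>0$ and $Az\ge0$.

\begin{lemma}\label{super}
A landscape vector satisfies $0<y_j\le3z$. Moreover, $\bar y_j=\min(y_j,z)$ satisfies
\begin{equation}\label{bar}
B\bar y_j\ge\sigma_j(z-\bar y_j)\ge0.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{land}, $(B+\sigma_jI)z\ge\sigma_jz$ and Lemma \ref{basic}. For the second, apply Lemma \ref{ground}(a), using $By_j\ge\sigma_j(z-y_j)$ and $Bz\ge0$.
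\end{proof}

\subsection{Stieltjes matrices}
In this subsection we assume (S). The first step is a Hardy inequality.

\begin{lemma}\label{hardy}
Let $y>0$, $By\ge0$ and $t=\log(y/z)$. Then for all $u$,
\[
\sum_{i<k}w_{ik}(t_i-t_k)^2|u_iu_k|\le4\|u\|_B^2.
\]
\end{lemma}
\begin{proof}
Let $\hat B$ be the symmetric Z-matrix with entries $b_{ik}\cosh((t_i-t_k)/2)$, and let $\phi=\sqrt{y\odot z}$. Since
\[
\cosh\Big(\frac{t_i-t_k}2\Big)\frac{\phi_k}{\phi_i}=\frac12\Big(\frac{y_k}{y_i}+\frac{z_k}{z_i}\Big),
\]
we have $\hat B\phi/\phi=\frac12(By/y+Bz/z)\ge0$. So $\hat B\succeq0$ by Lemma \ref{ground}(b). Now $\cosh(s/2)\ge1+s^2/8$ and $|u|^TB|u|\le u^TBu$ give
\[
0\le|u|^T\hat B|u|\le u^TBu-\frac14\sum_{i<k}w_{ik}(t_i-t_k)^2|u_iu_k|.\qedhere
\]
\end{proof}

This inequality makes the partition stable, however many levels there are.

\begin{lemma}\label{partition}
We have $\sum_jX_j^2=I$, and for all vectors $u$ and $v_j$,
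\begin{equation}\label{stable}
\sum_j\|X_ju\|_B^2\le65\|u\|_B^2,\qquad\Big\|\sum_jX_jv_j\Big\|_B^2\le81\sum_j\|v_j\|_B^2.
\end{equation}
On the support of $\chi_j$, we have $h_j>\delta_j$ if $j\le L$, and $h_{j-1}<1/2$ if $j>j_0$.
\end{lemma}
\begin{proof}
Every split preserves the sum of the squared weights, which gives the first claim. The vector $\chi_j$ contains the factor $\cos\theta_j$ if $j\le L$, and the factor $\sin\theta_{j-1}$ if $j>j_0$. This gives the last claim.

For any diagonal matrices $X_j=\diag(\chi_j)$ with $\sum_jX_j^2=I$, comparison of entries gives the localization formula
\begin{equation}\label{ims}
\sum_j\|X_ju\|_B^2=\|u\|_B^2+\sum_{i<k}w_{ik}d_{ik}^2u_iu_k,\qquad d_{ik}^2=\sum_j(\chi_j(i)-\chi_j(k))^2.
\end{equation}
Apply it first to the pair $\cos\theta_j,\sin\theta_j$. With $t=\log(\bar y_j/z)$ we have
\[
d_{ik}\le|\theta_j(i)-\theta_j(k)|\le\frac{\pi}{2\ell_j}|t_i-t_k|.
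\]
By \eqref{bar} and Lemma \ref{hardy},
\[
\|\cos\theta_j\odot u\|_B^2+\|\sin\theta_j\odot u\|_B^2\le(1+\pi^2/\ell_j^2)\|u\|_B^2.
\]
The numbers $\nu_j$ strictly decrease along each branch of the recursion. Induction over the recursion therefore proves the first inequality in \eqref{stable}, with the constant
\[
\prod_{\nu\ge0}\Big(1+\frac{4\pi^2}{(10+\nu)^2}\Big)\le\exp\Big(\frac{4\pi^2}{9.5}\Big)<65.
\]
For the full partition, \eqref{ims} now yields
\begin{equation}\label{dd}
\sum_{i<k}w_{ik}d_{ik}^2u_iu_k\le64\|u\|_B^2.
\end{equation}

For the second inequality, write $v_j=z\odot g_j$ and $\sum_jX_jv_j=z\odot f$. Let $g(i)$ be the vector $(g_j(i))_j$, let $a_i=\|g(i)\|_2$, and let $E^2=\sum_j\|v_j\|_B^2$. Since $f_i$ is the inner product of $g(i)$ with the unit vector $(\chi_j(i))_j$,
\[
|f_i|\le a_i,\qquad|f_i-f_k|\le\|g(i)-g(k)\|_2+d_{ik}\min(a_i,a_k).
\]
Use \eqref{gs} with $y=z$, where all coefficients are nonnegative. It shows that $\|z\odot a\|_B\le E$. Together with the triangle inequality and \eqref{dd}, it also gives
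\[
\|z\odot f\|_B\le E+\Big(\sum_{i<k}w_{ik}d_{ik}^2z_ia_iz_ka_k\Big)^{1/2}\le E+8\|z\odot a\|_B\le9E.\qedhere
\]
\end{proof}

Next we show that each $P_j$ is bounded by $B^{-1}$ everywhere and is effective on the support of $\chi_j$.

\begin{lemma}\label{local}
Suppose that $B\succeq\frac12\sigma_{j_0}I$. Then $0\prec P_j\preceq B^{-1}$, and
\[
v^TP_j^{-1}v\le2677\|v\|_B^2
\]
for every $v$ that vanishes outside the support of $\chi_j$.
\end{lemma}
\begin{proof}
For such $v$ we have
\begin{equation}\label{poinc}
\sigma_j\|v\|_2^2\le2\|v\|_B^2.
\end{equation}
For $j=j_0$ this is the hypothesis. For $j>j_0$, Lemma \ref{ground}(b) and \eqref{bar} give $B\succeq\sigma_{j-1}\diag(z/\bar y_{j-1}-e)$, and $z/\bar y_{j-1}>2$ on the support of $\chi_j$.

The case $j=L+1$ follows from $A\preceq\sigma_LI$ and \eqref{poinc}. Let $j\le L$, and drop the index $j$. Put
\[
y'=\min(y,\delta z)=\delta\Psi z,\qquad c=(B+\sigma I)y',\qquad\xi=3z-(y-y').
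\]
Lemma \ref{ground}(a) gives $c\ge0$, and Lemma \ref{super} gives $0<\xi\le3z$. Since $D(y-y')\ge0$,
\[
(A+\sigma I)\xi\ge3\sigma z-(B+\sigma I)(y-y')\ge c.
\]
Hence $\diag(c/z)\preceq3(A+\sigma I)$ by Lemma \ref{ground}(b). For $u=z\odot g$, formula \eqref{gs} and $y'\le\delta z$ give
\begin{align*}
\delta^2\|\Psi u\|_{B+\sigma I}^2&=\sum_{i<k}w_{ik}y_i'y_k'(g_i-g_k)^2+\sum_iy_i'c_ig_i^2\\
&\le\delta^2\|u\|_A^2+\delta\sum_i\frac{c_i}{z_i}u_i^2\le(\delta^2+3\delta)\|u\|_{A+\sigma I}^2.
\end{align*}
Thus $\Psi B\Psi\preceq\omega(A+\sigma I)$, which means $0\prec S\preceq B^{-1}$.

The matrix $B^{1/2}P_jB^{1/2}$ is obtained from $B^{1/2}SB^{1/2}$ by applying the function $1-(1-t)^m$. On $(0,1]$ this function lies between $mt/(1+mt)$ and $1$. Therefore
\[
B\preceq P_j^{-1}\preceq B+m^{-1}S^{-1}.
\]
Finally, $\Psi v=v$ by Lemma \ref{partition}. So \eqref{poinc} gives
\[
v^TS^{-1}v=\omega\|v\|_{A+\sigma I}^2\le3\omega\|v\|_B^2,
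\]
and $\omega/m\le1+6\exp(5)<892$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmS}
Assume (S), and let $B=A+D$ with $D\ge0$ diagonal. With $O(\log^2\kappa\,\log(n\kappa))$ calls one can construct a symmetric preconditioner \eqref{P} such that
\begin{equation}\label{equiv}
\frac{1}{2\cdot10^5}\,B^{-1}\preceq P\preceq81\,B^{-1}.
\end{equation}
Applying $P$ takes at most $7(L+1)$ shifted solves and as many products with $A$. Consequently, for each $b$, a further $O(\log\kappa\,\log(1/\eps))$ calls produce $x$ with
\[
\|x-B^{-1}b\|_B\le\eps\|B^{-1}b\|_B.
\]
The same operation counts hold for systems in any principal submatrix of $B$.
\end{theorem}
\begin{proof}
We first prove \eqref{equiv}, given landscape vectors and any $j_0$ with $B\succeq\frac12\sigma_{j_0}I$. Fix $r$ and put $u=B^{-1}r$. By the Cauchy--Schwarz inequality and Lemmas \ref{partition} and \ref{local},
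\begin{align*}
(u^Tr)^2=\Big(\sum_j(X_ju)^TX_jr\Big)^2&\le\Big(\sum_j\|X_ju\|_{P_j^{-1}}^2\Big)r^TPr\\
&\le2677\cdot65\,(u^Tr)\,r^TPr.
\end{align*}
This proves the lower bound. With $v_j=P_jX_jr$, the same lemmas give
\[
\|Pr\|_B^2\le81\sum_j\|v_j\|_B^2\le81\sum_jv_j^TP_j^{-1}v_j=81\,r^TPr.
\]
So $PBP\preceq81P$, which proves the upper bound. The cost of applying $P$ is given by \eqref{count}. By \eqref{equiv}, Richardson's iteration with preconditioner $P/81$ contracts the $B$-norm of the error by an absolute factor less than $1$.

We now compute, for $j=L,L-1,\dots,0$, vectors satisfying the stronger condition
\begin{equation}\label{tight}
\sigma_jz\le(B+\sigma_jI)y_j\le2\sigma_jz.
\end{equation}
Suppose that this is done for all levels $s>j$, and put $C=B+\sigma_jI$. Since $0<y_s\le2z$ and $\sigma_j\le\sigma_s/2$, each $y_s$ is a landscape vector for $C$. Also $C\succeq\frac12\sigma_{j+1}I$. The first part of the proof therefore applies to $C$, with $D+\sigma_jI$ in place of $D$ and $j_0=j+1$.

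Solve $Cy=b$, where $b=\frac32\sigma_jz$, to relative $C$-norm error $\eps_0=1/(3\sqrt n\,\kappa^{3/2})$. Let $r$ be the residual. Add $E^{-1}r$ to the approximate solution, where $E=D+(\sigma_j+\kappa\mu)I$. The new residual is $(\kappa\mu I-A)E^{-1}r$. Because $E\succeq C$ and $E\succeq\kappa\mu I$, its Euclidean norm is at most
\[
\sqrt{\kappa\mu}\,\|r\|_{C^{-1}}\le\eps_0\sqrt\kappa\,\|b\|_2\le\frac{\sigma_j}{2\kappa\mu}\le\frac{\sigma_j}2\min_iz_i.
\]
Here we used $\|z\|_2\le\sqrt n/\mu$ and $z_i\ge1/a_{ii}$. Thus \eqref{tight} holds. Each of the $L+1$ levels costs $O(\log\kappa\,\log(n\kappa))$ calls. At the end we use $j_0=0$, which is allowed since $B\succeq\mu I$.

For a principal submatrix $B_{\Omega\Omega}$, reset $d_{ii}=2\kappa^2\mu$ for $i\notin\Omega$. The Schur complement $((B^{-1})_{\Omega\Omega})^{-1}$ is then obtained from $B_{\Omega\Omega}$ by subtracting a semidefinite matrix of norm at most $\mu/2$. It lies between $\frac12B_{\Omega\Omega}$ and $B_{\Omega\Omega}$. So $P_{\Omega\Omega}$ satisfies \eqref{equiv} for $B_{\Omega\Omega}$, with $162$ in place of $81$.
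\end{proof}

No factorization at all is needed when a fast transform diagonalizes $A$. For example, consider the standard finite difference operator $-\Delta+V$, with any $V\ge0$ and Dirichlet conditions outside any subset of a cubic grid of $n$ points. It is inverted deterministically in $O(n\log^2n\,\log(1/\eps))$ operations, after a setup of $O(n\log^4n)$.

Dense matrices are covered as well. Let $T$ be symmetric Toeplitz, with $t_k\le0$ for $k\ne0$ and $\mu=t_0-2\sum_{k\ge1}|t_k|>0$. It is a principal submatrix of a circulant Stieltjes matrix of order $2n-1$, for which we may take $\kappa=2t_0/\mu$. After setup, systems in $T+D$ cost $O(n\log n\,\log\kappa)$ operations per digit, for any diagonal $D\ge0$.

\subsection{Nonsymmetric M-matrices}
Without symmetry, Lemma \ref{hardy} is not available. Instead we add a diagonal term that dominates the localization errors, and then remove it by iteration. The next lemma bounds the price of adding or removing such a term.

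\begin{lemma}\label{exchange}
Let $M$ be a Z-matrix with $Me\ge e$. Let $W\ge I$ be diagonal with $\|M^{-1}W\|_\infty\le K$. There is a norm $(\sum_ic_ix_i^2)^{1/2}$ in which both
\[
I-(M+W)^{-1}M\qquad\text{and}\qquad I-\tfrac1{K+1}M^{-1}(M+W)
\]
have norm at most $1-1/(2K+1)$. Its weights lie between $1/(2\|M\|_\infty)$ and $2n\|M\|_\infty\|W\|_\infty$.
\end{lemma}
\begin{proof}
Put $T=M^{-1}W$ and $M_0=M-W/(2K)$. A Neumann series shows that $M_0^{-1}\ge0$ and $\|M_0^{-1}\|_\infty\le2$. Let $u=M_0^{-1}e$, $v=M_0^{-T}e$ and $H=\diag(v/u)$. The symmetric Z-matrix $HM_0+M_0^TH$ maps $u$ to $v/u+e>0$, so it is positive definite by Lemma \ref{ground}(b).

Use the inner product $(x,x')=x^THWx'$. The bounds on its weights follow from $u_i,v_i\ge1/\|M\|_\infty$, $u_i\le2$ and $v_i\le2n$. For $g=Tx$ we have
\[
(x,Tx)=g^THMg\ge\frac{(Tx,Tx)}{2K}.
\]
It follows that $\|x-Tx/K\|\le\|x\|$ and $\|(I+T)x\|\ge(1+\frac1{2K})\|Tx\|$. The two matrices in the statement are $T(I+T)^{-1}$ and $\frac K{K+1}(I-T/K)$.
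\end{proof}

\begin{theorem}\label{thmM}
Assume (M), let $B=A+D$ with $D\ge0$ diagonal, and put
\[
\Xi=\log\big(2n\|B\|_\infty\|A^{-1}\|_\infty/\eps\big).
\]
With $O(\Xi^{15})$ calls, including the setup, one can apply a matrix $Q$ that satisfies $\|I-QB\|_\infty\le\eps$.
\end{theorem}
\begin{proof}
Let $Z=\diag(z)$, which has condition number at most $\kappa$. Replace $A$ by $\mu^{-1}Z^{-1}AZ$ and $D$ by $\mu^{-1}D$. We may then assume
\[
Ae\ge e,\qquad\sigma_j=2^j,\qquad\|A\|_\infty\le\sigma_L,
\]
with $e$ in the role of $z$, so that $h_j=y_j$ and $\bar h_j=\min(h_j,e)$. Note that $L=O(\Xi)$. Until the last step, suppose that $Be\ge\frac12\sigma_{j_0}e$ and that landscape vectors of levels $j_0,\dots,L$ are known.

\emph{Step 1: the partition.} For a vector $g$ define
\begin{gather*}
(\Delta g)_i=\sum_{k\ne i}w_{ik}(g_k-g_i),\qquad\Gamma(g)_i=\sum_{k\ne i}w_{ik}(g_k-g_i)^2,\\
\N(g)=\Gamma(g)+|\Delta g|.
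\end{gather*}
These cost $O(1)$ calls, since $\Delta g=(Ae)\odot g-Ag$ and $\Gamma(g)=\Delta(g\odot g)-2g\odot\Delta g$.

Let $M=A+V$ with $V\ge0$ diagonal, and suppose that $0\le g\le3e$ and $Mg\ge0$. Then $\Delta g=(Me)\odot g-Mg$. Hence $|\Delta g|\le M(g+3e)$ and $\Gamma(g)\le M(6g-g\odot g)$, and so
\begin{equation}\label{pot}
M^{-1}\N(g)\le24e.
\end{equation}
Next, let $\Phi$ be a function of $m$ variables whose first and second partial derivatives are $O(1)$. Taylor's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{chain}
\N(\Phi(g_1,\dots,g_m))\le O(m)\sum_{s=1}^m\N(g_s).
\end{equation}

Fix a $C^2$ function $\theta:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. In this proof we use the entrywise products
\[
\chi_j=\cos\theta(h_j)\prod_{s=j_0}^{j-1}\sin\theta(h_s)\quad(j_0\le j\le L),\qquad\chi_{L+1}=\prod_{s=j_0}^{L}\sin\theta(h_s).
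\]
With $X_j=\diag(\chi_j)$ we have $\sum_jX_j^2=I$. On the support $\Omega_j$ of $\chi_j$, we have $h_j>1/4$ if $j\le L$, and $h_{j-1}<1/2$ if $j>j_0$.

We may regard $\chi_j$ as a function of the vectors $\bar h_s$, which satisfy $B\bar h_s\ge0$. For $j\le L$ we may also regard it as a function of the vectors $3e-h_s$ with $s\le j$. These satisfy
\[
(A+\sigma_jI)(3e-h_s)\ge(A+\sigma_sI)(3e-h_s)\ge3\sigma_se-(B+\sigma_sI)h_s\ge0.
\]
By \eqref{pot} and \eqref{chain},
\begin{equation}\label{two}
B^{-1}\N(\chi_j)\le O(L^2)e,\qquad(A+\sigma_jI)^{-1}\N(\chi_j)\le O(L^2)e,
\end{equation}
where the second bound is for $j\le L$.

\emph{Step 2: the auxiliary matrices.} Let $\alpha=1/(4L+8)$, and let $E_j$ be the diagonal projector onto $\Omega_j$. Define
\begin{gather*}
W_j=\alpha^{-2}\diag\N(\chi_j),\qquad W=I+\sum_j(W_j+\sigma_jE_j),\qquad C=B+W,\\
V_j=E_j(D+W)+(I-E_j)\big(W_j+(\sigma_j+1)I\big),\qquad M_j=A+V_j.
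\end{gather*}
Then $V_j\ge W_j+(\sigma_j+1)I$, and $M_j$ and $C$ have the same rows on $\Omega_j$. We claim that
\begin{equation}\label{K}
\|B^{-1}W\|_\infty=O(L^5),\qquad\|(A+\sigma_jI)^{-1}(V_j-\sigma_jI)\|_\infty=O(L^5)\quad(j\le L).
\end{equation}
We have $\sigma_{j_0}e\le2Be$, and \eqref{bar} gives $\sigma_jE_je\le4B\bar h_{j-1}$ for $j>j_0$. With \eqref{two}, this proves the first bound.

For the second, by \eqref{two} it suffices to bound $\phi=(A+\sigma_jI)^{-1}E_j(D+W)e$. Suppose that $\phi\ne0$, and let $\phi_i$ be its largest entry. Then $((A+\sigma_jI)\phi)_i>0$, so $i\in\Omega_j$ and $h_j(i)>1/4$. Moreover,
\[
(B+\sigma_jI)\phi\le(D+W)e+\phi_iDe,\qquad De\le(B+\sigma_jI)(e-h_j/3).
\]
Therefore $\phi_i\le\|B^{-1}(D+W)\|_\infty+\frac{11}{12}\phi_i$. Since $B^{-1}De\le e$, this proves \eqref{K}.

\emph{Step 3: an approximate inverse of $C$.} Let $z^*=A^{-T}e$ and $\langle u,v\rangle=\sum_iz_i^*u_iv_i$. For $M=A+V$ with $V\ge0$ diagonal, put
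\begin{equation}\label{norm}
|u|_M^2:=\langle u,Mu\rangle=\frac12\sum_{i\ne k}z_i^*w_{ik}(u_k-u_i)^2+\sum_i(\rho_i+z_i^*V_{ii})u_i^2,
\end{equation}
where $\rho_i=\frac12(z_i^*(Ae)_i+1)\ge\frac12$. Let $R=\sum_jX_jM_j^{-1}X_j$. Since $X_jC=X_jM_j$,
\[
RC-I=\sum_jX_jM_j^{-1}(X_jA-AX_j).
\]
Fix $u$ and $j$, and put $v=M_j^{-1}(X_jA-AX_j)u$. Then
\[
(M_jv)_i=\sum_{k\ne i}w_{ik}(\chi_j(k)-\chi_j(i))(u_k-u_i)+(\Delta\chi_j)_iu_i.
\]
Take the inner product with $v$. As $W_j\le V_j$ and $W_j\le W$, the Cauchy--Schwarz inequality and \eqref{norm} give
\[
|v|_{M_j}^2\le(\sqrt2\,\alpha+\alpha^2)\,|u|_C\,|v|_{M_j}.
\]
Also, from
\[
\chi_j(k)v_k-\chi_j(i)v_i=\chi_j(k)(v_k-v_i)+v_i(\chi_j(k)-\chi_j(i))
\]
we get $|X_jv|_C=|X_jv|_{M_j}\le(1+\alpha)|v|_{M_j}$. Hence $|X_jv|_C\le2\alpha|u|_C$. There are at most $L+2$ indices $j$, so
\begin{equation}\label{half}
|(I-RC)u|_C\le\tfrac12|u|_C.
\end{equation}

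\emph{Step 4: the iteration.} After $m$ steps from zero, Richardson's iteration for a matrix $M$ with a preconditioner $S$ applies a matrix $Q$ with $I-QM=(I-SM)^m$. Suppose that $\|I-SM\|\le1-\tau$ in some norm. In the uses below, that norm is within a factor $\exp(O(\Xi))$ of the maximum norm, and $\|M\|_\infty$, $\|M^{-1}\|_\infty$ and $1/\tau$ are at most $\exp(O(\Xi))$. So an error of $\exp(-c\Xi)$ in $S$, with $c$ a large enough constant, leaves a contraction factor of at most $1-\tau/2$. For any fixed $c'$, it then takes $O(\Xi/\tau)$ steps to approximate $M^{-1}$ with error $\exp(-c'\Xi)$. We nest three such iterations.
\begin{itemize}
\item For $j\le L$, approximate $M_j^{-1}$ with $O(L^5\Xi)$ solves with $A+\sigma_jI$, by Lemma \ref{exchange} and \eqref{K}. For $j=L+1$, use the preconditioner $V_j^{-1}$, noting that $\|V_j^{-1}A\|_\infty\le1/2$.
\item Approximate $C^{-1}$ with $O(\Xi)$ approximate applications of $R$, by \eqref{half}.
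\item Approximate $B^{-1}$ with $O(L^5\Xi)$ approximate applications of $C^{-1}$, by Lemma \ref{exchange} and \eqref{K}.
\end{itemize}
The total is $O(L^{11}\Xi^3)$ calls.

\emph{Step 5: the setup.} For $j=L,\dots,0$, apply this solver to $(B+\sigma_jI)y=\frac32\sigma_je$ with $j_0=j+1$, to obtain \eqref{tight}. As in Theorem \ref{thmS}, the vectors already computed are landscape vectors for $B+\sigma_jI$, and $(B+\sigma_jI)e\ge\frac12\sigma_{j+1}e$. Finally apply the solver to $B$ with $j_0=0$. Altogether this takes $O(L^{12}\Xi^3)=O(\Xi^{15})$ calls.
\end{proof}

\subsection{The nonlinear eigen-problem}
\begin{theorem}\label{thmN}
Assume (M). Let $f_i\in C^2[0,\infty)$ satisfy $f_i(0)=0$, $f_i'(0)\ge0$ and $f_i''>0$ on $(0,\infty)$. Suppose that \eqref{eq0} has a positive solution $q$, and that $x_0>0$ satisfies $\G(x_0)\ge0$. Then $x_0\ge q$, and there is a number $\vartheta\in(0,1)$ with
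\begin{equation}\label{theta}
\int_{q_i}^s(t-q_i)f_i''(t)\,dt\le\vartheta(s-q_i)\big(f_i'(s)-f_i'(q_i)\big)
\end{equation}
for all $i$ and $q_i\le s\le(x_0)_i$. For $f_i(t)=v_it+k_it^3$ one may take $\vartheta=2/3$. Moreover:
\begin{itemize}
\item[(a)] The iterates \eqref{outer} satisfy $q\le x_{k+1}\le x_k$ and $\G(x_k)\ge0$. If $\eta_k\to0$, then $x_k\to q$.
\item[(b)] Put
\[
\gamma=1+\lambda\|(\G'_q)^{-1}\|_\infty,\qquad\Xi=\log\big(2n\gamma\|A+D^{(x_0)}\|_\infty\|A^{-1}\|_\infty/\eps\big).
\]
With the constant tolerance $\eta=\eps\|x_0\|_\infty/\|(\G'_q)^{-1}\|_\infty$, we have $\|x_k-q\|_\infty\le\eps\|x_0\|_\infty$ for $k\ge\Xi/(1-\vartheta)$. Each step costs $O((\sqrt\gamma+\Xi)\Xi^2)$ calls if $A$ is a Stieltjes matrix, and $O(\gamma\,\Xi^{16})$ calls in general.
\end{itemize}
Apart from diagonal matrices, only $A$ and $A+\sigma_jI$, $0\le j\le L$, are inverted.
\end{theorem}
\begin{proof}
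Suppose that $t=\min_i(x_0)_i/q_i<1$, with the minimum attained at $i$. Strict convexity gives
\[
0\le\G(x_0)_i\le t((A-\lambda I)q)_i+f_i(tq_i)<t\,\G(q)_i=0,
\]
a contradiction. So $x_0\ge q$.

Divide the left side of \eqref{theta} by $(s-q_i)(f_i'(s)-f_i'(q_i))$. The quotient is continuous and less than $1$ for $s>q_i$, and tends to $1/2$ as $s\to q_i$. So $\vartheta$ exists by compactness. In the cubic case the quotient is $(2s+q_i)/(3s+3q_i)\le2/3$.

Since $\G'_qq=D^{(q)}q-F(q)>0$, the matrix $\G'_x$ is a nonsingular M-matrix for every $x\ge q$. Let $\zeta=(\G'_q)^{-1}e$. Also $\lambda>0$, because $\lambda A^{-1}q=q+A^{-1}F(q)>0$.

(a) Suppose that $q\le x_k\le x_0$ and $\G(x_k)\ge0$, and put $J=\G'_{x_k}$. Convexity and \eqref{outer} give $J(\hat x_k-q)\ge0$. Hence $\hat x_k\ge q$, and convexity again gives $\G(\hat x_k)\ge0$. By Lemma \ref{ground}(a), $\G(x_{k+1})\ge0$.

Let $t_k=\max_i(x_k-q)_i/\zeta_i$ and $E=D^{(x_k)}-D^{(q)}\ge0$. Then $J\zeta=e+E\zeta$. Taylor's formula, \eqref{outer} and \eqref{theta} give
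\[
J(\hat x_k-q)\le\eta_ke+\vartheta E(x_k-q)\le\max(\eta_k,\vartheta t_k)\,J\zeta.
\]
Therefore $t_{k+1}\le\max(\eta_k,\vartheta t_k)$, which proves (a).

(b) Let $\beta=\|A+D^{(x_0)}\|_\infty$. Lemma \ref{basic} gives $\zeta\ge e/\beta$ and
\[
\zeta=(A+D^{(q)})^{-1}(e+\lambda\zeta)\le\gamma A^{-1}e.
\]
Thus $\beta\|\zeta\|_\infty\le\eps\exp(\Xi)$ and $t_0\le\beta\|x_0\|_\infty\le\eta\exp(\Xi)$. The recursion gives $t_k\le\eta$ for $k\ge\Xi/(1-\vartheta)$, which is the error bound.

The right side of \eqref{step} has maximum norm at most $2\eta\exp(\Xi)$, while $\|J\|_\infty\le\beta$ and $\|J^{-1}\|_\infty\le\|\zeta\|_\infty$. So it suffices to solve \eqref{step} to relative accuracy $\exp(-O(\Xi))$. Put $B=J+\lambda I=A+D^{(x_k)}$.

If $A$ is a Stieltjes matrix, then $J\preceq B\preceq\gamma J$. Conjugate gradients with the preconditioner of Theorem \ref{thmS} need $O(\sqrt\gamma\,\Xi)$ iterations of $O(\Xi)$ calls each. The setup costs $O(\Xi^3)$ calls.

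In general, $I-B^{-1}J=\lambda B^{-1}\ge0$, and $B\zeta\ge e+\lambda\zeta$ gives $\lambda B^{-1}\zeta\le(1-1/\gamma)\zeta$. So this matrix has norm at most $1-1/\gamma$ in the norm $\|x/\zeta\|_\infty$. Take $Q$ from Theorem \ref{thmM} with accuracy $\exp(-\Xi)/(4\gamma)$. Then
\[
I-QJ=(I-B^{-1}J)+(I-QB)B^{-1}J
\]
has norm at most $1-1/(2\gamma)$, and $O(\gamma\,\Xi)$ Richardson steps suffice.
\end{proof}

The assumptions of the convergence theorem in \cite{guo} imply those of Theorem \ref{thmN}. In particular, the starting vector used there, a large multiple of the positive eigenvector of $A$, is admissible.

\section{Lower Bounds}
A \emph{shift program of length $N$} for $(A,D)$ computes
\[
v_0=b,\qquad v_k=T_k\sum_{i<k}C_{ki}v_i\quad(1\le k\le N),\qquad Qb=\sum_{i\le N}C_iv_i.
\]
Each $T_k$ is either $A$ or $(A+s_kI)^{-1}$, with any real $s_k$ for which the inverse exists. The matrices $C_{ki}$ and $C_i$ are diagonal. Shifts and diagonal matrices may depend on $(A,D)$, and their computation is free. We require that they do not depend on $b$, and that the diagonal matrices are invariant under every permutation of the unknowns that preserves $A$ and $D$.

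The last condition holds for deterministic methods that do not use the numbering of the unknowns. Peaceman--Rachford iterations are shift programs. So is the Richardson iteration of Theorem \ref{thmS}, because its weights are computed from $e$ and $D$ by calls and entrywise operations.

Part (a) below rests on the singular values of Cauchy matrices, whose connection with Zolotarev's problem and alternating direction methods is discussed in \cite{bt}.

\begin{theorem}\label{thmL}
Let $\kappa\ge2$ and $N\ge1$.
\begin{itemize}
\item[(a)] If $N+1\ge(\log\kappa)/(2\pi)$, there are a Stieltjes matrix $A$ with spectrum in $[1,\kappa]$ and a diagonal $D\ge0$ such that every shift program of length $N$ satisfies
\[
\|I-QB\|_B\ge\frac12\exp\Big(-\frac{\pi^2(N+1)}{\log\kappa}\Big).
\]
\item[(b)] There are a symmetric matrix $A$ with spectrum in $[1,\kappa]$ and a diagonal $D\ge0$ such that every shift program of length $N$ satisfies
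\[
\|I-QB\|_B\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{N+1}.
\]
\end{itemize}
Here $B=A+D$, and the order of $A$ depends on $N$.
\end{theorem}
\begin{proof}
Write $\delta=\|I-QB\|_B$.

(a) Let $\tau=(\log\kappa)/(N+1)\le2\pi$ and $t_i=\exp(\tau i)$ for $0\le i\le N+1$. On functions on $\{0,1\}^{N+1}$, let $E_i$ average over all coordinates after the $i$th. The matrix
\[
A_0=I+\sum_{i=1}^{N+1}(t_i-t_{i-1})(I-E_{i-1})
\]
is a Stieltjes matrix with eigenvalues $t_0,\dots,t_{N+1}$. It is invariant under translations modulo $2$, which act transitively. Let $A$ be the direct sum of $N+2$ copies of $A_0$, and let $D=t_kI$ on the $k$th copy.

By invariance, every diagonal matrix in the program is scalar on each copy. By induction on the length, $Q$ acts on the $k$th copy as $p_k(A_0)p(A_0)^{-1}$. Here $\deg p_k\le N$, and $p(t)$ is the product of the factors $t+s_i$ over all solves. The polynomials $p_0,\dots,p_{N+1}$ are linearly dependent, and
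\[
|1-(t_i+t_k)p_k(t_i)/p(t_i)|\le\delta.
\]
Define matrices of order $N+2$ by
\[
H_{ik}=\frac{2\sqrt{t_it_k}}{t_i+t_k}=\sech\frac{\tau(i-k)}2,\qquad\tilde H_{ik}=2\sqrt{t_it_k}\,\frac{p_k(t_i)}{p(t_i)}.
\]
Then $\tilde H$ is singular and $|H-\tilde H|\le\delta H$. Hence $\lambda_{\min}(H)\le\delta\|H\|_2$.

The row sums give $\|H\|_2\le1+2\pi/\tau$. By Poisson summation, the Toeplitz matrix $H$ has the symbol
\[
\frac{2\pi}\tau\sum_{m\in\mathbb Z}\sech\frac{\pi(\xi+2\pi m)}\tau\ge\frac{2\pi}\tau\exp(-\pi^2/\tau),\qquad|\xi|\le\pi.
\]
This bounds $\lambda_{\min}(H)$ from below, and (a) follows since $\tau\le2\pi$.

(b) Let $Z$ be the cyclic shift of order $2N+2$, and $T=(2I+Z+Z^T)/4$. The eigenvalues of $T$ are the $N+2$ extreme points on $[0,1]$ of the shifted Chebyshev polynomial of degree $N+1$. Put $U=(T-T^2)^{1/2}$ and
\[
\Pi=\begin{pmatrix}T&U\\U&I-T\end{pmatrix},\qquad A=I+(\kappa-1)\Pi,\qquad D=\begin{pmatrix}0&0\\0&dI\end{pmatrix}.
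\]
Since $\Pi$ is an orthogonal projector, each $T_k$ is a linear combination of $I$ and $\Pi$. By cyclic invariance, the diagonal matrices in the program are scalar on each half.

Let $v$ be a unit eigenvector of $T$ with eigenvalue $t$, and let $b=(v,0)$. By induction, $v_k$ has the form
\[
\big(p(t)v,\ \sqrt{t-t^2}\,\tilde p(t)v\big),\qquad\deg p\le k,\quad\deg\tilde p\le k-1,
\]
with polynomials that do not depend on $v$ or $t$. Hence $b^TQb=p(t)$ for one polynomial $p$ of degree at most $N$. Let $g(t)=b^TB^{-1}b$ and $a(t)=1+(\kappa-1)t$. At the eigenvalues of $T$ we have $|g-p|\le\delta g$, and so
\begin{equation}\label{cheb}
|1-ap|\le|1-ag|+\delta\,ag.
\end{equation}

The polynomial $1-ap$ has degree at most $N+1$ and equals $1$ at $t=-1/(\kappa-1)$. Put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Lagrange interpolation at the Chebyshev extreme points shows that, at one of them,
\[
|1-ap|\ge\frac2{\rho^{N+1}+\rho^{-N-1}}>\rho^{N+1}.
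\]
At each of these points $ag\to1$ as $d\to\infty$. For $d$ large enough, depending only on $N$ and $\kappa$, \eqref{cheb} therefore forces $\delta\ge\rho^{N+1}$.
\end{proof}

A short program can be padded to any greater length. So for small $\eps$, shift programs need order $\log\kappa\,\log(1/\eps)$ calls on Stieltjes matrices in the worst case, which matches Theorem \ref{thmS}. On general positive definite matrices they need order $\sqrt\kappa\,\log(1/\eps)$ calls. The sign pattern of $A$ thus accounts for an exponential gap.

\section{Conclusions}
For a Stieltjes matrix, every nonnegative diagonal update can be handled by a fixed family of scalar shifts, at a cost per digit that is optimal for shift programs. For nonsymmetric M-matrices the cost remains polylogarithmic. As a result, \eqref{eq0} can be solved by a globally monotone Newton-like iteration whose factorizations are computed once and serve for every admissible $F$, $\lambda$ and starting vector.

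These are complexity results. The constants in \eqref{equiv} are large, and we have not tested the methods numerically. We do not claim that the setup cost, the exponent in Theorem \ref{thmM}, or the dependence on $\gamma$ in Theorem \ref{thmN} is optimal.

\begin{thebibliography}{99}
\bibitem{ajss} A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford, Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, arXiv:1810.02348.
\bibitem{bt} B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017).
\bibitem{bddm} S. Bellavia, V. De Simone, D. di Serafino, B. Morini, A preconditioning framework for sequences of diagonally modified linear systems arising in optimization, SIAM J. Numer. Anal. 50 (2012).
\bibitem{bb} M. Benzi, D. Bertaccini, Approximate inverse preconditioning for shifted linear systems, BIT 43 (2003).
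\bibitem{choi1} Y. S. Choi, I. Koltracht, P. J. McKenna, A generalization of the Perron--Frobenius theorem for nonlinear perturbations of Stieltjes matrices, Contemp. Math. 281 (2001).
\bibitem{choi2} Y. S. Choi, I. Koltracht, P. J. McKenna, N. Savytska, Global monotone convergence of Newton iteration for a nonlinear eigen-problem, Linear Algebra Appl. 357 (2002).
\bibitem{cg} P. Concus, G. H. Golub, Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations, SIAM J. Numer. Anal. 10 (1973).
\bibitem{cfks} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, Schr\"odinger Operators, Springer, 1987.
\bibitem{dfp} B. Devyver, M. Fraas, Y. Pinchover, Optimal Hardy weight for second-order elliptic operator: an answer to a problem of Agmon, J. Funct. Anal. 266 (2014).
\bibitem{fm} M. Filoche, S. Mayboroda, Universal mechanism for Anderson and weak localization, Proc. Natl. Acad. Sci. USA 109 (2012).
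\bibitem{fmt} M. Filoche, S. Mayboroda, T. Tao, The effective potential of an M-matrix, J. Math. Phys. 62 (2021).
\bibitem{guo} P.-C. Guo, Global monotone convergence of Newton-like iteration for a nonlinear eigen-problem, arXiv preprint, January 2022.
\bibitem{lzz} J. Li, S. Zheng, X. Zhang, Global convergence of an efficient splitting method for the defocusing Gross--Pitaevskii ground state problem, arXiv:2609.13509.
\bibitem{lz} X. Liu, X. Zhang, A simple GPU-accelerated solver for the Schr\"odinger operator with applications to ground states and Hamiltonian simulation, arXiv:2605.20491.
\bibitem{np} M. K. Ng, J. Pan, Approximate inverse circulant-plus-diagonal preconditioners for Toeplitz-plus-diagonal matrices, SIAM J. Sci. Comput. 32 (2010).
\bibitem{st} D. A. Spielman, S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, SIAM J. Matrix Anal. Appl. 35 (2014).
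\bibitem{varga} R. S. Varga, Matrix Iterative Analysis, Prentice-Hall, 1962.
\bibitem{xu} J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Rev. 34 (1992).
\end{thebibliography}

\end{document}
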